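# Causal Discovery with Few Interventions and Few Conditional Independence Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal DAG on $n$ vertices can be oriented with $O(\nu\log n)$ adaptive single-vertex interventions, where $\nu$ is the number of interventions needed just to verify it. Known algorithms with this guarantee take the essential graph as input, and finding that graph can require exponentially many conditional independence (CI) tests. Shiragur, Zhang and Uhler (2024) asked whether polynomially many tests could suffice. We prove that they do. A deterministic algorithm recovers *every* DAG from scratch with $O(n^5)$ CI tests and $O(\nu\log(2n/\nu))$ interventions, which is optimal even among algorithms with unlimited tests.

We then determine how the two resources trade off. With $n^b$ tests, $\Theta((\nu/b)\log n)$ interventions are necessary and sufficient to learn the essential graph, for $6\le b\ll\nu\le n^{1-\varepsilon}$. Consequently, $n^{\Theta(\log n)}$ tests are necessary and sufficient to match, up to a constant factor, every experimenter who is given the essential graph. Finally, no such guarantee survives latent confounding, even for identifiable graphs.

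## 1 Introduction

Learning a causal graph consumes two resources. CI tests on observational data identify a directed acyclic graph (DAG) up to Markov equivalence, which is summarized by the essential graph (Verma & Pearl, 1990; Spirtes et al., 2000). Interventions then orient the remaining edges.

Each resource is well understood in isolation. Given the essential graph, $O(\nu\log n)$ single-vertex interventions suffice, where the verification number $\nu$ is a lower bound for every algorithm (Choo et al., 2022). Obtaining the essential graph, however, takes $2^{\Omega(s)}$ observational tests when it has an undirected clique of size $s$ (Zhang et al., 2024; Franquesa Monés et al., 2026). At the other extreme, intervening on every vertex makes $O(n^2)$ tests enough, but $n$ can be far larger than $\nu$. This leaves a basic question:

> *Can a causal graph be learned with polynomially many CI tests and a near-optimal number of interventions at the same time?*

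Shiragur et al. (2024) showed that polynomially many tests suffice when a verifying set of interventions is *supplied*. They left open the question above, as well as the extension to latent variables. The difficulty is circular: good intervention targets are read off the essential graph, which is expensive to find until good targets have been intervened on.

We answer the question positively for all DAGs, with no sparsity assumption, and we find the optimal trade-off between the two resources. Our approach is to work with the moral graph, which is cheap to learn but contains spurious edges. We show that a spurious edge can escape a polynomial family of tests only if *covered edges* lie downstream of it. Covered edges are what the verification number counts, so the interventions spent on a misleading moral graph can be charged to $\nu$.

### 1.1 Related Works

**Adaptive search.** Greenewald et al. (2019) intervene on central vertices of trees, and Squires et al. (2020) on central cliques. Choo et al. (2022) obtained the $O(\log n)$ approximation for general graphs using clique separators. Later work added random pivots inside a clique (Shiragur et al., 2023), advice (Choo et al., 2023) and limited adaptivity (Choo & Shiragur, 2023). All of these algorithms are given the essential graph. We borrow central cliques and random pivots, and apply them to a graph that may be wrong.

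**Number of CI tests.** Shiragur et al. (2024) learn prefix vertex sets, and recover the DAG with $O(n^5+|\mathcal I|n^3)$ tests from a verifying set $\mathcal I$. Franquesa Monés et al. (2026) extend this method to learn the essential graph with $n^{O(s)}$ observational tests. Our Lemmas 4.4 and 4.6 are variants of the splitting rules in these two papers. Eliminating vertices through Markov blankets appears in Mokhtarian et al. (2021), and using interventions as reachability queries appears in Bello & Honorio (2018). Our lower bound for DAGs builds on the idea of hiding a missing edge in a clique, due to Zhang et al. (2024).

**Latent variables.** Hou et al. (2026) learn a maximal ancestral graph with $O(n^2)$ tests by intervening on every vertex. We show that with polynomially many tests, almost all of these interventions can be necessary even when observational data identify the graph.

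### 1.2 Organization

Section 2 fixes the model and Section 3 states the results. Section 4 describes what we do with tests alone. Section 5 adds interventions and proves the upper bounds. Section 6 proves the lower bounds, and Section 7 lists open problems. The appendices contain the proofs of all lemmas.

## 2 Preliminaries

### 2.1 Graph Definitions

Let $G$ be a DAG on a set $V$ of $n$ vertices. We write $\mathrm{Pa}(v)$, $\mathrm{Anc}(v)$ and $\mathrm{Des}(v)$ for parents, ancestors and descendants. Square brackets include the argument, as in $\mathrm{Pa}[v]=\mathrm{Pa}(v)\cup\{v\}$. A set $S$ is a *prefix set* if $\mathrm{Anc}[S]=S$. The *moral graph* of a DAG joins two vertices if they are adjacent or have a common child.

We use standard facts about chordal graphs (Blair & Peyton, 1993). A vertex is *simplicial* if its neighbors form a clique. A graph is chordal if and only if it can be emptied by repeatedly deleting simplicial vertices. A chordal graph has at most $n$ maximal cliques. They are the nodes of a *clique tree*, in which the cliques containing any given vertex form a subtree. The *separator* of a tree edge $QQ'$ is $Q\cap Q'$. A chordal graph also has a clique whose removal leaves components with at most half of the vertices each (Gilbert et al., 1984). All of these objects can be computed in polynomial time.

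### 2.2 D-Separation and Conditional Independence

We write $A\perp B\mid C$ if $C$ d-separates $A$ from $B$. This holds if and only if $a\perp a'\mid C$ for all $a\in A$ and $a'\in B$. We use four facts.

* **(D1)** $A\perp B\mid C$ if and only if $C$ separates $A$ from $B$ in the moral graph of $G[\mathrm{Anc}[A\cup B\cup C]]$ (Lauritzen et al., 1990).
* **(D2)** If $w\notin \mathrm{Des}[v]$ and $\mathrm{Pa}(v)\subseteq C\subseteq V\setminus(\mathrm{Des}[v]\cup\{w\})$, then $v\perp w\mid C$. This is the local Markov property.
* **(D3)** If $v\perp w\mid C$ and $S$ is a prefix set containing $v$ and $w$, then $v\perp w\mid C\cap S$. This follows from (D1).
* **(D4)** Two DAGs have the same d-separations if and only if they have the same skeleton and v-structures (Verma & Pearl, 1990).

DAGs as in (D4) are *Markov equivalent*. The *essential graph* $\mathcal E(G)$ keeps the orientations common to all DAGs equivalent to $G$. It can be computed in polynomial time from any one of them (Meek, 1995).

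### 2.3 Interventions

All interventions are hard and have a single target. Intervening on $v$ produces the graph $G^v$, in which the edges into $v$ are removed.

**Setup.** We adopt the Markov, faithfulness and causal sufficiency assumptions, and the exact tests, of Shiragur et al. (2024). An algorithm initially knows only $V$. A *CI test* asks whether $A\perp B\mid C$ in $G$, or in $G^v$ for a vertex $v$ already intervened on. Our algorithms use only singletons $A$ and $B$, while our lower bounds allow arbitrary sets.

To *probe* $v$ is to intervene on it and compute $\mathrm{Des}(v)$ and $\mathrm{Pa}(v)$. This takes at most $2n$ tests. The descendants are the vertices marginally dependent on $v$ in $G^v$. By (D2), a vertex $w\notin\mathrm{Des}[v]$ is a parent if and only if $v\not\perp w\mid V\setminus(\mathrm{Des}[v]\cup\{w\})$ in $G$. We store these answers, so all probes together cost $O(n^2)$ tests.

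### 2.4 Verification Number and Covered Edges

An edge $u\to v$ is *covered* if $\mathrm{Pa}[u]=\mathrm{Pa}(v)$.

**Proposition 2.1** (Choo et al., 2022). *Single-vertex interventions identify $G$ within its equivalence class if and only if their targets form a vertex cover of the covered edges.*

The *verification number* $\nu=\nu(G)$ is the minimum size of such a cover. We call $u$ a **tail** if some edge $u\to v$ is covered, and we let $\tau$ be the number of tails.

**Lemma 2.2.** *(a) $\nu\le\tau\le2\nu$.*

*(b) Suppose that $x_{i+1}\in\mathrm{Pa}(x_i)\subseteq\mathrm{Pa}[x_{i+1}]$ for $0\le i<r$. Then at least $|\mathrm{Pa}(x_0)|-|\mathrm{Pa}(x_r)|$ of the vertices $x_1,\dots,x_r$ are tails.*

## 3 Main Results

Our first theorem resolves the search problem of Shiragur et al. (2024).

**Theorem 3.1 (Search with Polynomial CI Tests).** *A deterministic polynomial-time algorithm recovers every DAG $G$ with $O(n^5)$ CI tests and $O(\nu\log(2n/\nu))$ interventions. It is not told $\nu$, and it performs no intervention if $\nu=0$.*

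As a function of $n$ and $\nu$, the number of interventions is optimal even when $\mathcal E(G)$ is given. This follows from the usual path example (Choo et al., 2022). An essential graph consisting of $\nu$ disjoint paths on $\lfloor n/\nu\rfloor\ge2$ vertices represents $\lfloor n/\nu\rfloor^\nu$ DAGs. Each has verification number $\nu$, and an intervention has at most three outcomes.

Additional tests can replace interventions at the following rate.

**Theorem 3.2 (Trading Tests for Interventions).** *For every integer $b\ge1$, a randomized algorithm always outputs $\mathcal E(G)$, uses $O(n^{b+4})$ CI tests and $n^{O(b)}$ time, and performs*
$$O\!\Big(\frac{\nu}{b}\,\log\frac{2bn}{\nu}\Big)$$
*interventions in expectation. It performs none if $\nu<b$. The implied constants are absolute.*

**Theorem 3.3 (Matching Lower Bound).** *Fix $0<\varepsilon<1$ and let $n$ be large. For all integers $b\ge1$ and $m$ with $16b/\varepsilon\le m\le n^{1-\varepsilon}$, there is a family of DAGs on $n$ vertices with the following properties.*

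1. *Each member can be oriented from its essential graph by at most $m$ non-adaptive interventions. In particular, $\nu\le m$.*
2. *Any randomized algorithm that uses at most $n^b$ CI tests, and finds the skeleton of each member with probability at least $1/2$, needs $\Omega(\varepsilon^2(m/b)\log n)$ interventions.*

In this range, for a budget of $T=n^b$ tests with $b\ge6$, the optimal number of interventions for learning the essential graph of DAGs with $\nu\le m$ is therefore
$$\Theta_\varepsilon\!\Big(\frac{m\log^2 n}{\log T}\Big).$$

These two theorems also determine the cost of dropping the usual assumption that the essential graph is known.

**Corollary 3.4.** *Let $\mathcal A$ be any algorithm that is given $\mathcal E(G)$, observes the orientations of the edges at each target, and identifies $G$ with $c(G)$ interventions. It can be simulated without being given $\mathcal E(G)$, using $O(n^{b+4})$ CI tests and*
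$$\big(1+O(\tfrac{\log n}{b})\big)\,c(G)$$
*interventions in expectation. So $n^{O(\log n)}$ tests give a constant-factor overhead, and $n^{\omega(\log n)}$ tests give a factor $1+o(1)$. A constant factor is impossible in general with $n^{o(\log n)}$ tests.*

*Proof.* Apply Theorem 3.2, and then run $\mathcal A$, answering each of its interventions with a probe. Proposition 2.1 gives $c(G)\ge\nu$. The last claim is Theorem 3.3 with $\varepsilon=1/2$ and $m=\lfloor\sqrt n\rfloor$. ∎

Our last result concerns latent confounders. Here the hidden graph is a maximal ancestral graph (MAG; Richardson & Spirtes, 2002), and each bidirected edge stands for its own latent common parent.

**Theorem 3.5 (Latent Confounders).** *For every odd $n\ge5$, there is a family of MAGs on $n$ vertices, each of which is the only MAG in its Markov equivalence class, with the following property. Any algorithm that recovers each member with probability at least $1/2$, using at most $T$ CI tests and $q$ interventions, satisfies*
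$$q+\log_2(T+1)\ge n-4.$$

Identifiable DAGs can be learned with polynomially many tests and no interventions (Shiragur et al., 2024). Identifiable MAGs can require $\Omega(2^n)$ observational tests, or $n-O(\log n)$ interventions if the number of tests is polynomial.

### 3.1 Overview of the Approach

We maintain an ordered partition $U_1,U_2,\dots$ of $V$ into *blocks*, such that every union $U_1\cup\dots\cup U_i$ is a prefix set. We refine it with tests for as long as we can. A block that we can neither split nor understand is called *opaque*.

In an opaque block we run a binary search that treats the moral graph as if it were the skeleton. If the search goes wrong, a spurious edge is responsible, and $b$ tails lie downstream of it. If the search finishes, it has cut deeply into a large clique, which also cuts off $b$ tails. In both cases, $O(\log n)$ expected interventions split the block into two parts with at least $b$ tails each. This can happen at most $\tau/b$ times.

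## 4 Refining Blocks with CI Tests

Fix $b\ge1$ and a block $U$. Let $S$ be the union of the earlier blocks, and let $P=\mathrm{Pa}(U)\setminus U\subseteq S$. The words "first" and "last" refer to a fixed topological order of $G$ that respects the blocks.

A set $D\subseteq U$ is *closed* if $\mathrm{Des}(D)\cap U\subseteq D$. Given a closed set with $\varnothing\ne D\ne U$, we can *split* $U$ by replacing it with $U\setminus D$ followed by $D$.

### 4.1 Algorithm for Refinement

Let $M$ be the moral graph of $G[S\cup U]$. By (D1), $vw$ is an edge of $M$ if and only if $v\not\perp w\mid (S\cup U)\setminus\{v,w\}$. The set $P$ consists of the vertices of $S$ with an $M$-neighbor in $U$. So $O(n^2)$ tests determine the following graph.

**Definition 4.1 (Block Graph).** The graph $H$ is obtained from $M[P\cup U]$ by making $P$ a clique. Its largest clique size is $\omega$. An edge of $H$ is *spurious* if it has an endpoint in $U$ and its endpoints are not adjacent in $G$. A vertex $v\in U$ is *regular* if $P\subseteq\mathrm{Pa}(v)$ and no spurious edge joins $v$ to a non-descendant of $v$.

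For every $v\in U$, the set $\mathrm{Pa}[v]$ is a clique of $H$.

**Definition 4.2 (Witness).** Let $v\in U$, $w\in(P\cup U)\setminus\{v\}$ and $Z\subseteq P\cup U$, and put $C=(S\cup Z)\setminus\{v,w\}$. The triple $(v,w,Z)$ is *independent* if $v\perp w\mid C$. It is a *witness* if it is independent although $H-C$ contains a path from $v$ to $w$.

At most one vertex of $S$ lies outside $C$, so $H-C=M-C$. By (D1), a triple with no such path is always independent.

To *scan* a family of sets is to test all triples $(v,w,Z)$ with $Z$ in the family. If a scan finds a witness, Algorithm 1 splits $U$ by Lemma 4.4 and stops.

> **Algorithm 1: Refining a Block**
>
> 1. Compute $H$.
> 2. In a copy of $H$, repeatedly delete a simplicial vertex that belongs to $U$, for as long as possible. If a nonempty set $B\subseteq U$ survives, scan $\{B\}$.
> 3. If $\omega\le|P|+11b$, let $\mathcal Z=\{Z\subseteq U: P\cup Z\text{ is a clique of }H\}$. Otherwise let $\mathcal Z=\{Z\subseteq U:|Z|\le b\}$.
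> 4. Scan $\mathcal Z$. If some triple $(v,u,Z)$ with $Z\in\mathcal Z$, $v\notin Z$ and $u\in P$ is independent, split $U$ by Lemma 4.6 and stop.
> 5. If $\omega\le|P|+11b$, return **settled**.
> 6. Scan $\{Q\setminus Z: Q\text{ a maximal clique of }H,\ Z\in\mathcal Z\}$, and return **opaque**.

### 4.2 Correctness and Guarantees

**Theorem 4.3.** *Algorithm 1 uses $O(n^{b+3})$ CI tests. If it does not split $U$, then $H$ is chordal and one of the following holds.*

* *$U$ is settled. Then no edge is spurious, $P\subseteq\mathrm{Pa}(v)$ for all $v\in U$, and the cliques of $H[U]$ have at most $11b$ vertices.*
* *$U$ is opaque. Then $\omega>|P|+11b$, and every vertex of $U$ with at most $b$ parents in $U$ is regular.*

The proof uses three lemmas, which are proved in Appendix B.

**Lemma 4.4.** *Given a witness, we can split $U$ with $O(n^2)$ tests.*

**Lemma 4.5.** *If $B\ne\varnothing$ in step 2, then the scan of $\{B\}$ finds a witness.*

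**Lemma 4.6.** *Suppose that the scan in step 4 finds no witness. If it finds an independent triple as described in that step, we can split $U$ with no further tests. Otherwise, every $v\in U$ with $\mathrm{Pa}(v)\cap U\in\mathcal Z$ is regular.*

*Proof of Theorem 4.3.* By Lemma 4.5, step 3 is reached only if $B=\varnothing$. Since $P$ is a clique, $H$ is then chordal. The opaque case follows directly from Lemma 4.6.

In the settled case, we show by induction along the topological order that every $v\in U$ is regular. The set $\mathrm{Pa}(v)\cap U$ is a clique of $H$, and by induction its members are adjacent to all of $P$. It therefore lies in $\mathcal Z$, and Lemma 4.6 applies. A spurious edge would join some vertex of $U$ to one of its non-descendants, so there is none. Every clique of $H[U]$ extends by $P$, which gives the size bound.

A scan costs at most $n^2$ tests per set. There are $O(n^b)$ sets of size at most $b$, so step 6 scans $O(n^{b+1})$ sets. In the first case of step 3, each $P\cup Z$ lies in a maximal clique with at most $11b$ vertices in $U$. Hence $|\mathcal Z|\le n2^{11b}$, which is at most $n^{b+1}$ for $n\ge2^{11}$. For smaller $n$, the bound $|\mathcal Z|\le2^n$ is an absolute constant. ∎

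### 4.3 Relation to Covered Edges

The next two lemmas locate tails in an opaque block. The first finds them upstream of any vertex with many parents. The second shows that $H$ is accurate on every closed set with few tails.

**Lemma 4.7.** *Let $U$ be opaque. If $v\in U$ has more than $b$ parents in $U$, then $\mathrm{Anc}(v)\cap U$ contains at least $b$ tails.*

**Lemma 4.8.** *Let $U$ be opaque, and let $D$ be a closed set with fewer than $b$ tails. Then:*

*(a) No spurious edge has an endpoint in $D$.*

*(b) If a clique $Q$ of $H$ meets $D$, and $x$ is the last vertex of $Q\cap D$, then $Q\subseteq\mathrm{Pa}[x]$.*

*(c) For $v\in D$, every vertex reachable from $v$ in $H-\mathrm{Pa}(v)$ belongs to $\mathrm{Des}[v]\cap U$.*

## 5 Interventions

### 5.1 Splitting an Opaque Block

Let $U$ be opaque. Take a clique tree of $H$ and a clique $Q_0$ of size $\omega$. Delete all tree edges whose separators have fewer than $\omega-b$ vertices, and let $Y$ be the remaining subtree that contains $Q_0$. Let $V_Y$ be the union of the cliques in $Y$. For $D\subseteq U$, define the *excess*
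$$e(D)=|V_Y\setminus D|-(\omega-b-1).$$
Then $0<e(\varnothing)\le n$. Our binary search enlarges a closed set $D$ so as to reduce its excess geometrically. The following lemma supplies the targets.

**Lemma 5.1.** *For any $W\subseteq V_Y$, we can find in polynomial time a node $K$ of $Y$ with the following properties, where $\mu=|W\setminus K|$.*

*(a) Every component of $H[V_Y\setminus K]$ contains at most $(\mu+b)/2$ vertices of $W$.*

*(b) At least $6b+2$ vertices $v\in K\cap U$ are* candidates*, meaning that the components with no neighbor of $v$ together contain at most $\mu/4$ vertices of $W$.*

After probing a candidate $v$, we *reject* it if
$$K\subseteq\mathrm{Pa}(v)\cup\mathrm{Des}[v]\quad\text{and}\quad\big(\,|\mathrm{Pa}(v)\cap U|\le b\ \text{ or }\ |\mathrm{Des}[v]\cap K|\le3b\,\big).$$
Otherwise we *accept* it.

> **Algorithm 2: Splitting an Opaque Block**
>
> 1. Set $D=\varnothing$.
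> 2. Begin a *round*: apply Lemma 5.1 to $W=V_Y\setminus D$.
> 3. Probe the candidates in uniformly random order until some $v$ is accepted.
> 4. Let $D'=D\cup(\mathrm{Des}[v]\cap U)$, and record the *increment* $D'\setminus D$.
> 5. If $0<e(D')\le\frac34e(D)$, set $D=D'$ and go to step 2.
> 6. Let $D^*=D'$. Replace $U$ by $U\setminus D^*$, followed by the nonempty increments in reverse order.

The loop terminates because the excess is a decreasing positive integer. Every set $D'$ is closed, so step 6 preserves the prefix property.

**Theorem 5.2.** *Both $D^*$ and $U\setminus D^*$ contain at least $b$ tails. Whatever the history, a round uses at most $3$ probes in expectation. It uses at most $4b+2$ probes under any order of the candidates.*

We need three more lemmas, which are proved with Lemma 5.1 in Appendix C.

**Lemma 5.3.** *In each round, at most $4b+1$ candidates satisfy the rejection condition. An accepted vertex has more than $b$ parents in $U$.*

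**Lemma 5.4.** *If the set $D'$ of a round contains fewer than $b$ tails, then $e(D')\le\frac34e(D)$.*

**Lemma 5.5.** *Every closed set with fewer than $b$ tails has positive excess.*

*Proof of Theorem 5.2.* By Lemmas 5.1(b) and 5.3, at least a third of the candidates would be accepted, and at most $4b+1$ would be rejected. This gives the bounds on probes.

If $D^*$ had fewer than $b$ tails, Lemmas 5.4 and 5.5 would show that the condition of step 5 holds in the last round. This is a contradiction.

Finally, let $v$ be the accepted vertex that is first in the topological order. No vertex of $\mathrm{Anc}(v)$ lies in $D^*$. By Lemmas 5.3 and 4.7, $\mathrm{Anc}(v)\cap U$ contains at least $b$ tails. ∎

### 5.2 Learning the Essential Graph

*Proof of Theorem 3.2.* Start with the single block $V$. Run Algorithm 1 on every new block, and Algorithm 2 on every opaque block, until all blocks are settled. Splitting one block does not change the set $S$ of any other block. At most $2n-1$ blocks ever occur, so Theorem 4.3 gives $O(n^{b+4})$ tests in total. The running time is $n^{O(b)}$.

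**Output.** For each settled block, consider the deletion order from step 2 of Algorithm 1. Give each vertex as parents its neighbors at the time of its deletion. This defines a DAG $G'$. No edge is spurious, so $G'$ has the same skeleton as $G$.

In both DAGs, the parents of $v\in U$ form a clique of $H$ that contains $P$. Hence, in both, the v-structures at $v$ are given exactly by the non-adjacent pairs in $P$. By (D4), $G'$ is equivalent to $G$, and we output $\mathcal E(G')$.

**Number of calls to Algorithm 2.** Let $t(U)$ be the number of tails in $U$, and write $x_+=\max(x,0)$. The potential $\sum_U(t(U)-b)_+$ is initially at most $\tau$, and no split increases it. By Theorem 5.2, each call decreases it by at least $b$. So there are at most $\tau/b$ calls. A call requires $2b$ tails, so there is none if $\nu<b$, by Lemma 2.2(a). From now on assume $\tau>0$.

**Number of rounds.** Let $L=bn/\tau\ge1$, and consider the rounds of one call other than its last. At most $\log_{4/3}L$ of them start with $e(D)\le L$. Suppose that $j$ of them start with $e(D)>L$. Each of these has an increment of size at least $e(D)-e(D')>L/4$, and that increment becomes a block.

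The call therefore decreases the potential $\sum_U(|U|-L/4)_+$ by at least $(j-1)_+L/4$. This potential starts at no more than $n$ and never increases. So the values $(j-1)_+$ sum to at most $4n/L=4\tau/b$ over all calls.

A call has at most $2+\log_{4/3}L+(j-1)_+$ rounds. In every execution, the total number of rounds is thus at most
$$\frac{\tau}{b}\Big(6+\log_{4/3}\frac{bn}{\tau}\Big).\tag{1}$$
Theorem 5.2 and $\nu\le\tau\le2\nu$ complete the proof. ∎

### 5.3 Learning the Causal Graph

*Proof of Theorem 3.1.* Run the procedure above with $b=1$, trying candidates in a fixed order. A round takes at most six probes. We add one more operation, which applies the clique separator step of Choo et al. (2022) to each settled block $U$ with $|U|\ge2$. In such a block, $H[U]$ is the skeleton of $G[U]$.

* If $H[U]$ is disconnected, replace $U$ by its components, in any order.
* Otherwise, take a clique $K$ of $H[U]$ whose removal leaves components of size at most $|U|/2$. By Theorem 4.3, $|K|\le11$. For each $v\in K$ in turn, probe $v$ and replace its current block $U'$ by the nonempty sets among $U'\setminus\mathrm{Des}[v]$, $\{v\}$ and $U'\cap\mathrm{Des}(v)$.

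These operations are further splits, so the bound of $O(n^5)$ tests and the bound (1) still hold. At the end all blocks are singletons. They give a topological order, from which (D2) yields $G$ with $O(n^2)$ tests.

It remains to count the blocks handled by the second case. Each contains a tail. Indeed, let $y$ be the first vertex of $U$ with a parent in $U$. Its parents in $U$ are pairwise adjacent and have no parents in $U$, so there is just one, say $x$. Then $\mathrm{Pa}(y)=P\cup\{x\}=\mathrm{Pa}[x]$.

Two such blocks are either disjoint or nested. If they are nested, the inner one is connected and avoids the separator of the outer one, so it has at most half the size. The blocks with size in $[2^i,2^{i+1})$ are therefore pairwise disjoint, and there are at most $\min(\tau,n/2^i)$ of them. Summing over $i$ gives $O(\tau\log(2n/\tau))$ blocks, and none if $\tau=0$. ∎

## 6 Lower Bounds

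Both proofs bound the success probability on a random instance. By averaging over the algorithm's random choices, it suffices to treat deterministic algorithms.

### 6.1 Tests versus Interventions

Put
$$N=\lfloor n^{\varepsilon/2}\rfloor,\qquad \beta=\Big\lceil\frac{2(b+2)}{\varepsilon}\Big\rceil,\qquad k=2\beta N+2,\qquad r=\Big\lfloor\frac{m}{2\beta+2}\Big\rfloor.$$
Since $2\beta+2\le16b/\varepsilon\le m$, we have $r\ge\max(1,\varepsilon m/(32b))$. We also have $rNk\le mN^2\le n$, and
$$\binom{2\beta N}{j}\ge\binom{2\beta N}{\beta}\ge(2N)^\beta\ge n^{b+2}\qquad\text{for }\beta\le j\le2\beta N-\beta.\tag{2}$$

A *gadget* has vertices $1,\dots,Nk$ on a line. It is built as follows.

1. Join all pairs at distance less than $k$.
2. Divide the line into $N$ intervals of length $k$, and choose one of them, $R$, uniformly at random.
3. Order $R$ with its two end vertices first, followed by its $2\beta N$ interior vertices in a uniformly random order $\pi$. The *head* is the first $\beta+2$ vertices of this order, and the *foot* is the last $\beta$.
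4. Orient the edges inside $R$ by this order, and all other edges away from $R$. Call the resulting DAG $F_0$. It has no v-structures.
5. Group the vertices between the head and the foot into consecutive *pairs*, and delete the edge inside each pair. Call the resulting DAG $F$.

The hidden DAG consists of $r$ independent gadgets $F$, padded with isolated vertices. The following two lemmas are proved in Appendix D.

**Lemma 6.1.** *Every undirected edge of $\mathcal E(F)$ has an endpoint in the head or the foot.*

**Lemma 6.2.** *Consider a test with conditioning set $C$, performed with no intervention or under an intervention on some $v\notin R$.*

*(a) Its answer for $F_0$ depends on $(R,\pi)$ only through the side of $v$ on which $R$ lies. With no intervention, it does not depend on $(R,\pi)$.*

*(b) Its answers for $F$ and $F_0$ agree, unless $C\cap R$ is exactly the set of vertices that precede some pair.*

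*Proof of Theorem 3.3.* By Lemma 6.1, the undirected edges of the essential graph have a vertex cover of size $r(2\beta+2)\le m$. This proves part 1.

For part 2, consider a deterministic algorithm that is stopped if it tries to exceed $n^b$ tests or $q$ interventions. A d-separation in a disjoint union holds if and only if it holds in every part. Call a gadget *exposed* once an intervention has hit its interval $R$. In the *hybrid run*, tests are answered using $F$ for the gadgets exposed so far and $F_0$ for the others.

First fix all the orders $\pi$, viewed as permutations of positions within an interval. An intervention has at most three outcomes: its target is left of, right of, or inside the interval $R$ of its gadget. By Lemma 6.2(a), the sequence of outcomes determines the hybrid run. A run that exposes every gadget determines all $r$ intervals. Hence the hybrid run exposes every gadget with probability at most $3^q/N^r$.

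Next fix a gadget, and fix all randomness except its order $\pi$. Until this gadget is exposed, the hybrid run does not depend on $\pi$. By (2), each test in that period meets the exception in Lemma 6.2(b) with probability at most $n^{-b-2}$. If the gadget is never exposed, the output skeleton is correct with probability at most $n^{-b-2}$, because the skeleton determines the $2\beta$ unpaired interior vertices.

Outside these events, the real run equals the hybrid run, and it succeeds only by exposing every gadget. Thus
$$\frac12\le\frac{3^q}{N^r}+\frac{r(n^b+1)}{n^{b+2}}\le\frac{3^q}{N^r}+\frac2n.$$
For large $n$, this gives $q\ge r\log_3N-2=\Omega(\varepsilon^2(m/b)\log n)$. ∎

### 6.2 Latent Confounders

Take a vertex $y$, and group the other $n-1$ vertices into pairs of *partners*. Call one pair $\{u,u'\}$, and let $X$ be the other $n-3$ paired vertices. Join any two vertices from different pairs by a bidirected edge. For $\Pi\subseteq X$, define $G_\Pi$ by adding $x\to y$ for $x\in\Pi$, and $x\leftrightarrow y$ for $x\in X\setminus\Pi$. Intervening on $v$ removes all edges with an arrowhead at $v$.

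**Lemma 6.3.** *(a) $G_\Pi$ is a MAG, and no other MAG is Markov equivalent to it.*

*(b) Consider a test with conditioning set $C$ under an intervention on $I$, where $|I|\le1$. If $(C\cap X)\setminus I\ne\Pi\setminus I$, its answer equals a default value that depends only on the test, $I$ and $\Pi\cap I$.*

*Proof of Theorem 3.5.* Choose $\Pi$ uniformly at random, and fix a deterministic algorithm with the given budgets. Run it with the default answers. Each intervention on a vertex $v$ contributes one bit, namely whether $v\in\Pi$. So there are at most $2^q$ such runs.

Suppose that the algorithm succeeds on $G_\Pi$. Then either the corresponding default run outputs $G_\Pi$, or one of its tests has $(C\cap X)\setminus I=\Pi\setminus I$. In the latter case, that test and the known set $\Pi\cap I$ determine $\Pi$. Each run therefore accounts for at most $T+1$ sets $\Pi$, and the success probability is at most $2^q(T+1)/2^{n-3}$. ∎

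## 7 Discussion

Under causal sufficiency, polynomially many CI tests are enough to reach the best intervention bound in terms of $n$ and $\nu$. Further tests reduce the cost of learning the essential graph at the rate given by Theorems 3.2 and 3.3. Our algorithms use an intervention only to find the descendants of its target, so the upper bounds also hold for soft interventions that reveal this set.

These results are theoretical. They assume exact tests, some of which have large conditioning sets, and we have not optimized the constants. The lower bounds concern algorithms that access data only through CI tests. Natural next steps are finite-sample guarantees, interventions with several targets, and structural conditions on latent confounding that exclude the family in Theorem 3.5.

## A Proof of Lemma 2.2

(a) The tails form a vertex cover of the covered edges, so $\nu\le\tau$. If $u\to v$ and $u'\to v$ are both covered, then $\mathrm{Pa}[u]=\mathrm{Pa}[u']$, and acyclicity gives $u=u'$. Now choose one covered edge out of each tail. Every vertex meets at most two of these $\tau$ edges, so $\nu\ge\tau/2$.

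(b) We have $|\mathrm{Pa}(x_{i+1})|\ge|\mathrm{Pa}(x_i)|-1$. Equality means that $\mathrm{Pa}(x_i)=\mathrm{Pa}[x_{i+1}]$, which makes $x_{i+1}$ a tail. The $x_i$ are distinct because they lie on a directed path. ∎

## B Omitted Proofs for Refining Blocks

### B.1 Proof of Lemma 4.4

Let $(v,w,Z)$ be a witness with conditioning set $C$. Test every pair in $(S\cup U)\setminus C$ given $C$. Start from $A=\{v\}$ and $A'=\{w\}$. Add further vertices of $(S\cup U)\setminus C$ to $A$ or $A'$, one at a time, for as long as $A\perp A'\mid C$ can be preserved. Let $S'=A\cup A'\cup C$. It contains $S\cup\{v\}$.

Suppose that $x\in\mathrm{Anc}[S']\setminus S'$. In the moral graph of $G[\mathrm{Anc}[S']]$, the set $C$ separates $A$ from $A'$. It therefore separates $x$ from at least one of them. Adding $x$ to the other leaves this moral graph unchanged, and so preserves the independence by (D1). Since $x\in S\cup U$, this contradicts maximality. Thus $S'$ is a prefix set.

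If $S'=S\cup U$, then (D1) says that $C$ separates $v$ from $w$ in $M$, contrary to the definition of a witness. So $U\setminus S'$ is a nonempty closed set that does not contain $v$. ∎

### B.2 Proof of Lemma 4.5

Let $x$ be the last vertex of $B$. It is not simplicial in $H[P\cup B]$, so it has neighbors $p,q\in P\cup B$ that are not adjacent in $H$. At least one of them lies in $U$, because $P$ is a clique. Suppose that neither $(x,p,B)$ nor $(x,q,B)$ is a witness. Then neither is independent.

Let $M'\subseteq M$ be the moral graph of $G[\mathrm{Anc}[S\cup B]]$. By (D1), $M'$ contains paths from $x$ to $p$ and from $x$ to $q$ whose interior vertices lie in $U\setminus B$. The vertex $x$ has no child in $\mathrm{Anc}[S\cup B]$. Its neighbors in $M'$ are therefore its parents, and they are pairwise adjacent in $M'$.

Joining the two paths and bypassing $x$ gives a walk from $p$ to $q$ with interior in $U\setminus B$. Each of its edges has an endpoint in $U$, so it is a walk in $H$.

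Take a shortest path in $H$ from $p$ to $q$ with interior in $U\setminus B$. Its interior is nonempty. Consider the interior vertex that was deleted earliest in step 2. Both of its neighbors on the path were still present at that time, so they are adjacent. This shortens the path, a contradiction. ∎

### B.3 Proof of Lemma 4.6

In both cases of step 3, every subset of a member of $\mathcal Z$ is in $\mathcal Z$.

Suppose that an independent triple $(v,u,Z)$ as in step 4 exists. Choose one with $|Z|$ minimum, and let
$$D=\{x\in U\setminus Z:(x,u,Z)\text{ is independent}\}.$$
There is no witness, so $D$ consists of the vertices of $U\setminus Z$ that cannot be reached from $u$ in $H[(U\setminus Z)\cup\{u\}]$. It contains $v$. It is not all of $U$, because $u$ has a neighbor in $U$.

Let $x\in D$ have a child $y\in U$. If $y\in Z$, apply (D3) with the prefix set $S\cup\mathrm{Anc}[x]$. It shows that $(x,u,Z\cap\mathrm{Anc}[x])$ is independent, which contradicts minimality. So $y\notin Z$. As $y$ is adjacent to $x$, it also cannot be reached from $u$, and $y\in D$. Thus $D$ is closed, and we can split $U$.

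Now suppose that no such triple exists, and let $Z=\mathrm{Pa}(v)\cap U\in\mathcal Z$. By (D2), the triple $(v,w,Z)$ is independent for every $w\in(P\cup U)\setminus(\mathrm{Pa}(v)\cup\mathrm{Des}[v])$. Such a vertex $w$ is not in $P$, by assumption. It is not adjacent to $v$ in $H$, since there is no witness. Hence $v$ is regular. ∎

### B.4 Proof of Lemma 4.7

Let $x$ be the first vertex of $\mathrm{Anc}[v]\cap U$ with more than $b$ parents in $U$. By Theorem 4.3, all vertices of $\mathrm{Anc}(x)\cap U$ are regular, so no spurious edge joins two of them. Hence $\mathrm{Pa}(y)\cap U$ is a clique of $G$ for every $y\in\mathrm{Anc}[x]\cap U$.

Let $x_0$ be the last parent of $x$ in $U$. It has at least $b$ parents in $U$. Let $x_{i+1}$ be the last parent of $x_i$ in $U$, and continue until reaching a vertex $x_r$ with no parent in $U$. Every $x_i$ has all of $P$ as parents, so $\mathrm{Pa}(x_i)\subseteq\mathrm{Pa}[x_{i+1}]$. Moreover, $|\mathrm{Pa}(x_0)|\ge|P|+b$ and $|\mathrm{Pa}(x_r)|=|P|$. Lemma 2.2(b) gives $b$ tails. ∎

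### B.5 Proof of Lemma 4.8

(a) Suppose otherwise. Let $v$ be the last vertex of $D$ that lies on a spurious edge $vw$, and put $D_v=\mathrm{Des}(v)\cap U\subseteq D$. No spurious edge meets $D_v$. In particular, $w$ is not a descendant of $v$.

We build a maximal clique $Q$ of $H$ greedily, starting from $\mathrm{Pa}[v]$. We consider first the remaining vertices outside $D_v$, and then the vertices of $D_v$ in topological order. A vertex is added whenever the result is a clique. Let $z_1,\dots,z_j$ be the vertices added from $D_v$, and let $K_i$ be the clique just before $z_i$ is added. We claim that $K_i=\mathrm{Pa}(z_i)$.

* Each vertex of $K_i$ is adjacent to $z_i$ in $G$, since no spurious edge meets $z_i$. It is not a child of $z_i$, since the children of $z_i$ are considered later. So $K_i\subseteq\mathrm{Pa}(z_i)$.
* A parent $p$ of $z_i$ is either in $\mathrm{Pa}[v]$ or considered before $z_i$. In the latter case, the clique at that time is a subset of $K_i\subseteq\mathrm{Pa}(z_i)$. As $\mathrm{Pa}(z_i)$ is a clique of $H$, the vertex $p$ is added.

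It follows that $\mathrm{Pa}(z_{i+1})=K_i\cup\{z_i\}=\mathrm{Pa}[z_i]$. Thus $z_1,\dots,z_{j-1}$ are tails in $D$, which forces $j\le b$.

The set $Q\setminus D_v$ was therefore scanned in step 6. It contains $\mathrm{Pa}(v)$ and no vertex of $\mathrm{Des}(v)$. By (D2), the triple $(v,w,Q\setminus D_v)$ is independent. Since $vw$ is an edge of $H$, this triple is a witness, contrary to $U$ being opaque.

(b) By (a), every other vertex of $Q$ is a parent or a child of $x$. A child would be a later vertex of $Q\cap D$.

(c) It suffices to show that every $p\notin\mathrm{Des}[v]$ with an $H$-neighbor in $\mathrm{Des}[v]\cap U$ is a parent of $v$. Let $y$ be the first such neighbor. By (a), $p\in\mathrm{Pa}(y)$. If $y\ne v$, then $y$ has a parent $y'\in\mathrm{Des}[v]\cap U$. The two parents $p$ and $y'$ are adjacent in $H$, contrary to the choice of $y$. ∎

## C Omitted Proofs for Interventions

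### C.1 Proof of Lemma 5.1

Consider an edge of $Y$ with separator $X$. Removing it divides $Y$ into two subtrees, and so divides $V_Y\setminus X$ into two *sides*. By the clique tree property, the sides are disjoint and no edge of $H$ joins them. Direct the tree edge toward a side that contains at least as many vertices of $W$ as the other. Let $K$ be a node with no outgoing edge.

(a) A component of $H[V_Y\setminus K]$ lies in the far side of some tree edge at $K$. Let $X$ be the separator of that edge, and let $f$ be the number of vertices of $W$ in the far side. The far side is disjoint from $K$, and $|K\setminus X|\le b$. So the near side has at most $\mu-f+b$ vertices of $W$. The direction of the edge gives $f\le\mu-f+b$.

(b) We first show that each component $\Gamma$ has at least $\omega-b$ neighbors in $K$. Take a node $Q$ of $Y$ that meets $\Gamma$ and is as close to $K$ as possible. Let $X$ be the separator of the first edge on the tree path from $Q$ to $K$. Then $X$ is disjoint from $\Gamma$, and each of its vertices has a neighbor in $\Gamma$. Hence $X\subseteq K$, and $|X|\ge\omega-b$.

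For each $\Gamma$, then, at most $b$ vertices of $K$ have no neighbor in $\Gamma$. For $v\in K$, let $g(v)$ count the vertices of $W$ in components with no neighbor of $v$. We have $\sum_{v\in K}g(v)\le b\mu$, so at most $4b-1$ vertices have $g(v)>\mu/4$. Finally, $|K\cap U|\ge\omega-b-|P|\ge10b+1$. This leaves at least $6b+2$ candidates. ∎

### C.2 Proof of Lemma 5.3

List in topological order the vertices $v\in K\cap U$ that satisfy $K\subseteq\mathrm{Pa}(v)\cup\mathrm{Des}[v]$. Each is a parent of all later ones. So only the first $b+1$ can have at most $b$ parents in $U$, and only the last $3b$ can have $|\mathrm{Des}[v]\cap K|\le3b$. This proves the first claim.

A candidate with at most $b$ parents in $U$ is regular. Each of its neighbors in $H$ is then a parent or a descendant, so the candidate is rejected. ∎

### C.3 Proof of Lemma 5.4

Let $v$ be the accepted vertex, and put $W'=V_Y\setminus D'\subseteq W$. Lemma 4.8(c) applies to $v\in D'$.

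The clique $\mathrm{Pa}(v)$ meets at most one component of $H[V_Y\setminus K]$. Every other component that contains a neighbor of $v$ lies in $\mathrm{Des}[v]\cap U$. By Lemma 5.1,
$$|W'\setminus K|\le\frac\mu4+\frac{\mu+b}2=\frac34|W\setminus K|+\frac b2.$$

Lemma 4.8(c) also gives $K\subseteq\mathrm{Pa}(v)\cup\mathrm{Des}[v]$. Since $v$ was accepted, $|\mathrm{Des}[v]\cap K|\ge3b+1$. Therefore
$$|W'\cap K|\le\min\big(|W\cap K|,\ \omega-3b-1\big)\le\frac34|W\cap K|+\frac14(\omega-3b-1).$$

Adding the two bounds gives $|W'|\le\frac34|W|+\frac14(\omega-b-1)$. This is equivalent to $e(D')\le\frac34e(D)$. ∎

### C.4 Proof of Lemma 5.5

Let $D$ be closed and contain fewer than $b$ tails. We must show that $|V_Y\setminus D|\ge\omega-b$. This is clear if $D$ misses $Q_0$.

Otherwise, let $x_0$ be the last vertex of $Q_0\cap D$. Let $x_{i+1}$ be the last vertex of $\mathrm{Pa}(x_i)\cap D$, and continue until reaching a vertex $x_r$ with no parent in $D$. By Lemma 4.8(b) and the maximality of $Q_0$, we have $Q_0=\mathrm{Pa}[x_0]$ and $\mathrm{Pa}(x_i)\subseteq\mathrm{Pa}[x_{i+1}]$. Applying Lemma 2.2(b) to $x_0,\dots,x_i$ gives
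$$|\mathrm{Pa}(x_i)|\ge(\omega-1)-(b-1)=\omega-b\qquad\text{for all }i.$$

For $i\ge1$, choose a maximal clique $Q_i\supseteq\mathrm{Pa}[x_i]$. Both $Q_i$ and $Q_{i+1}$ contain $\mathrm{Pa}(x_i)$, and so does every separator on the tree path between them. No edge of that path was deleted in the construction of $Y$. By induction, $Q_r$ is a node of $Y$. Thus $\mathrm{Pa}(x_r)\subseteq V_Y\setminus D$, as required. ∎

## D Omitted Proofs for Lower Bounds

### D.1 Proof of Lemma 6.1

Let $F'$ be Markov equivalent to $F$. Each pair forms a v-structure with every later vertex of $R$, so those edges have the same orientation in $F'$. A head vertex is a non-collider between the members of the first pair, and hence is a parent of one of them in $F'$. By acyclicity, it is a parent of every vertex of $R$ after the first pair. In particular, every vertex of $R$ outside the foot is a parent of every foot vertex in $F'$.

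Let $y_1,y_2,\dots$ be the vertices to the right of $R$. We show that in $F'$, each has its $k-1$ left neighbors as parents.

The left end of $R$ is a parent of each foot vertex $f$ and is not adjacent to $y_1$. To avoid a new v-structure, we must have $f\to y_1$. Acyclicity then orients the other edges from $R$ to $y_1$.

Inductively, the leftmost parent of $y_i$ is not adjacent to $y_{i+1}$. This forces $y_i\to y_{i+1}$, and acyclicity orients the edges from the other left neighbors of $y_{i+1}$. The left side of $R$ is symmetric. So all edges with no endpoint in the head or foot have the same orientation in $F$ and $F'$. ∎

### D.2 Proof of Lemma 6.2

We treat an intervention on $v\notin R$. With no intervention, the same argument applies with $v$ omitted.

(a) The skeleton of $F_0$ is fixed, and $\mathrm{Pa}(v)$ is determined by the side on which $R$ lies. These determine the skeleton of $F_0^v$. Its v-structures are the triples $p\to y\leftarrow v$ in which $p\in\mathrm{Pa}(v)$ and $y\notin\mathrm{Pa}(v)$ is adjacent to both $p$ and $v$. They are determined as well, so (D4) applies.

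(b) The graph $F^v$ is a subgraph of $F_0^v$. If the answers differ, there are therefore vertices $a,a'$ that are d-separated by $C$ in $F^v$ but not in $F_0^v$. Put $J=C\cup\{a,a'\}$.

Suppose that $J$ contains a vertex $y\notin R\cup\{v\}$, say to the right of $R$. The vertices to the right of $R$ other than $v$ form a directed path in $F^v$. Its first vertex has all but at most two vertices of $R$ as parents. Since $\beta\ge3$, some foot vertex $f$ is an ancestor of $y$ in $F^v$.

All paired vertices are parents of $f$. Hence $J$ has the same ancestors in $F^v$ and $F_0^v$. The two moral graphs on this ancestral set also agree. Indeed, both are complete on its part inside $R$, and the vertices outside $R$ have the same parents in both DAGs. This contradicts (D1).

So $J\subseteq R\cup\{v\}$. The vertex $v$ is isolated in $F_0^v[R\cup\{v\}]$, and $R\cup\{v\}$ is a prefix set of $F_0^v$. It follows that $a,a'\in R$. They are not adjacent in $F$, so they form a pair. To separate them, $C$ must contain all their common parents and none of their common children. Thus $C\cap R$ is the set of vertices that precede the pair. ∎

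### D.3 Proof of Lemma 6.3

(a) All directed edges point into $y$, which has no children, so $G_\Pi$ is ancestral. Partners are separated by $\varnothing$. The set $\Pi$ separates $u$ and $u'$ from $y$: the last interior vertex of any path to $y$ is either a non-collider in $\Pi$ or a childless collider outside $\Pi$. Hence $G_\Pi$ is maximal.

Markov equivalent MAGs have the same skeleton and the same unshielded colliders (Ali et al., 2009). These determine every edge mark of $G_\Pi$, as follows.

* On an edge between paired vertices $x$ and $z$, the arrowhead at $x$ belongs to the unshielded collider $z\leftrightarrow x\leftrightarrow z'$, where $z'$ is the partner of $z$.
* Each arrowhead at $y$ belongs to an unshielded collider formed by two partners.
* For $x\in X$, the triple $u,x,y$ is unshielded, and the edge from $u$ has an arrowhead at $x$. Whether the triple is a collider therefore determines the mark at $x$ on the edge to $y$.

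(b) If $I=\{y\}$, the intervened graph does not depend on $\Pi$. Otherwise, pick $x\in X\setminus I$ that lies in exactly one of $C$ and $\Pi$. For each $z\in\{u,u'\}\setminus I$, the path $z,x,y$ is active given $C$ and ends with an arrowhead at $y$.

It suffices to determine the answer for each pair of vertices outside $C$. Adjacency in the intervened graph depends only on $I$ and $\Pi\cap I$, and adjacent vertices are dependent. There are three kinds of non-adjacent pairs.

* A vertex $z\in\{u,u'\}\setminus I$ and $y$ are dependent, by the path above.
* Two partners outside $I$ are independent if and only if $C\subseteq I$. If $C\subseteq I$, no collider is opened, and they have no common ancestor. Any paired vertex in $C\setminus I$ is an open collider between them. If $C\setminus I=\{y\}$, then $y$ is an open collider between partners in $X$. In that case $x\in\Pi$, so $x$ is an open collider between $u$ and $u'$.
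* The target $v\in I$ is isolated if $v\notin\Pi$. If $v\in\Pi$, its only edge is $v\to y$. It is then dependent on a vertex $a\ne y$ if and only if $y\in C$, using the edge between $a$ and $y$ or the path above.

In each case, the answer depends on $\Pi$ only through $\Pi\cap I$. ∎
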